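# Permuted Block Sketches for Coded Regression under Random and Worst-Case Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study how many workers must respond when a least squares problem with $N$ equations and $d$ unknowns is encoded by one randomized Hadamard transform and distributed in blocks of $\tau$ rows. Charalambides, Mahdavifar, Pilanci and Hero stated that $\Theta(\frac d\tau\log(Nd/\delta)\log(d/\delta)/\epsilon^2)$ random blocks give a $(1\pm\epsilon)$ subspace embedding. We show that this can fail, and that a stronger statement holds if the equations are randomly permuted before the transform. For every partition into blocks, $O((d/\tau+\log^2(d/\delta))/\epsilon^2)$ blocks then suffice. When the first term dominates, the distortion is, to leading order, at most that of a uniformly random orthonormal matrix. With a second permutation and blocks of polylogarithmic size, this sharp guarantee holds for *all* sets of responding workers simultaneously. We complement these results with lower bounds.

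## I. Introduction and Preliminaries

We give sharp subspace embedding guarantees for sketches that sample *blocks* of a fast orthonormal transform. Such sketches were proposed for coded computing in [1], [2]. A central server rotates a linear system, sends one block of equations to each of $K$ workers, and adds the partial gradients of the first $q$ workers to respond. The rotation in the *block-SRHT* of [1] is the randomized Hadamard transform $\hat HD$ of [3]. Its main guarantee, [1, Theorem 7], states that a $(1\pm\epsilon)$-embedding is obtained with probability $1-2\delta$ for
$$q=\Theta\Big(\frac d\tau\cdot\log(Nd/\delta)\cdot\log(d/\delta)/\epsilon^2\Big).\tag{1}$$

The rows within a block are strongly dependent. Because of this, (1) is not valid in general: the block-SRHT can need $d$ blocks, however large they are. We therefore permute the equations first, and use the encoding $\hat HDP$. For any partition, we prove that
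$$q=O\Big(\Big(\frac d\tau+\log^2(d/\delta)\Big)/\epsilon^2\Big)\tag{2}$$
distinct random blocks suffice. The product in (1) becomes a sum, and the dependence on $N$ disappears. When $d/\tau\gg\log^2(d/\delta)$, we also obtain the best possible leading constant.

A second benefit is that the stragglers need not be random. Suppose that the encoded rows are permuted as well, and that $\tau\ge\mathrm{polylog}(N/\delta)/\epsilon^2$. Then *every* set of $Cd/(\tau\epsilon^2)$ or more workers gives an embedding, for an absolute constant $C$. The stragglers may therefore be chosen at each iteration by an adversary who knows the encoding.

The closest earlier results concern the sampling of single rows. At constant distortion, the usual SRHT needs order $d\log d$ rows [4]. Yang [5] recently proved that two randomized Hadamard transforms reduce this to $O(d/\epsilon^2)$, with failure probability $0.01$. That result does not cover fixed blocks, worst-case samples or the leading constant. The order $d/\epsilon^2$ is also attained by sketches with a sparse hashing stage [6]–[8], which do not select rows of an orthonormal encoding.

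The matrix $\hat HDP$ is not new. Its limiting spectral distribution under row sampling was derived in [9], [10] from the asymptotic freeness results of [11]. A limiting distribution does not control extreme eigenvalues, and sufficient conditions for such control are studied in [12]. Permuted orthonormal products are used for Johnson–Lindenstrauss embeddings in [13]. The requirement that every large set of workers gives an embedding is the block restricted isometry condition of [14].

Our proofs regard a random matrix as an operator on functions of low degree. This viewpoint is developed for independent variables by Heidary [8] and by Bandeira et al. [15]. In particular, Lemma 10 is an analogue for permutations of the "$d+\ell-1$" estimate of [8]. Our contribution is to carry the method over to permutations and block samples without losing a constant factor, by means of a Parseval frame of local functions. For worst-case stragglers we also use the chaining arguments of [16], [17].

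We set up the problem in Section II. Random stragglers are treated in Section III, and worst-case stragglers in Section IV. Section V gives lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. Coded Linear Regression

### A. Least Squares and the Straggler Problem

Let $A\in\mathbb R^{N\times d}$ have rank $d\le N/2$. The goal is to minimize $\|Ax-b\|_2^2$, whose gradient is $g=2A^T(Ax-b)$. Write $\mathbb N_N=\{1,\dots,N\}$, and fix any partition $\mathbb N_N=\bigsqcup_{\iota=1}^K\mathcal K_\iota$ into blocks of size $\tau=N/K$. The submatrix of $M$ with rows in a set $T$ is denoted by $M_{(T)}$.

For an orthonormal $\Pi\in\mathbb R^{N\times N}$, worker $\iota$ stores $\Pi_{(\mathcal K_\iota)}A$ and $\Pi_{(\mathcal K_\iota)}b$. A set $Q\subseteq\mathbb N_K$ of $q$ responding workers holds $r=q\tau$ rows, and defines the sketch
$$S_Q=\sqrt{K/q}\cdot\Pi_{(\bigcup_{\iota\in Q}\mathcal K_\iota)}.$$
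The rescaled sum of their partial gradients is $\hat g=2A^TS_Q^TS_Q(Ax-b)$.

Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. The letters $C,c$ denote positive absolute constants, which may change from line to line. For $N$ a power of two, the normalized Hadamard matrix is $\hat H=\hat H_N=N^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes\log_2N}$.

### B. The $\ell_2$-Subspace Embedding Property

Let $U\in\mathbb R^{N\times d}$ be an orthonormal basis of $\mathrm{im}(A)$, and let $G_Q=U^TS_Q^TS_QU$. We call $S_Q$ a *$(1\pm\epsilon)$-embedding* of $A$ if $\|I_d-G_Q\|_2\le\epsilon$.

To state sharp constants, for $d\le r\le N$ put $\rho=r/N$, $t=\sqrt{d/r}$ and
$$s_\pm=\sqrt{1-d/N}\pm\sqrt{d/r-d/N},$$
except that $s_+=\sqrt{N/r}$ when $r+d>N$. We call $[s_-^2,s_+^2]$ the *Haar interval*. Its endpoints are those of the limiting spectrum of $G_Q$ for a uniformly random $\Pi$ [18]. Let $\mathrm{exc}(G_Q)$ be the largest distance from an eigenvalue of $G_Q$ to this interval.

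We have $s_+\le1+t$. Concavity of the square root gives $\sqrt{1-t^2\rho}\ge1-t+t\sqrt{1-\rho}$, that is, $s_-\ge1-t$. Hence
$$\|I_d-G_Q\|_2\le2t+t^2+\mathrm{exc}(G_Q).\tag{3}$$

## III. Block Subsampled Permuted Sketches

### A. Limitations of the Block-SRHT

Let $D$ be a diagonal matrix of independent uniform signs. Let $P,P'$ be uniform permutation matrices, with $D,P,P'$ independent. The block-SRHT uses $\Pi=\hat HD$, and the *garbled* block-SRHT of [1] uses $\Pi=P'\hat HD$.

**Proposition 1.** *Let $N,\tau,d$ be powers of two.*

*(a) Let $\Pi=\hat HD$, let the blocks be contiguous, and let $d\le K$. There is a $U$ for which $G_Q$ is singular for every $D$ and every $Q$ with $q<d$.*

*(b) Let $\Pi=P'\hat HD$, with any partition. There is a $U$ such that, for all $P'$ and $D$, some set of at most $N/d$ stragglers makes the sketch rank deficient.*

Part (a) concerns the partition in [1, Algorithm 1], and repeating a block cannot increase the rank. For $d=K=\tau$ and constant $\epsilon,\delta$, it contradicts (1), which would allow $q=O(\log^2d)$. The gap is in the variance computation of [1, Appendix B], which omits the cross terms between different rows of a block.

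Garbling turns distinct blocks into a uniform sample of rows, so the $d\log d$ barrier of [4] applies to it. By part (b), a fraction $\tau/d$ of well-chosen stragglers also defeats it.

### B. Random Stragglers

We place a permutation *before* the transform, as in Algorithm 1. The main case is $M=\hat H$.

> **Algorithm 1: Permuted Block Sketch**
>
> **Input:** $A$, $b$, a partition, and a fixed orthonormal $M\in\mathbb R^{N\times N}$.
>
> 1. Draw $\Pi=MDP$. For worst-case stragglers, draw $\Pi=P'MDP$.
> 2. Send block $\iota$ of $(\Pi A,\Pi b)$ to worker $\iota$.
> 3. At each iteration, add the partial gradients of the responding set $Q$, and multiply by $K/|Q|$.

We call $M$ *block-flat* if $\|M_{(\mathcal K_\iota)}e_j\|_2^2=1/K$ for all $\iota$ and $j$. The matrix $\hat H$ and its row permutations are block-flat for every partition.

**Theorem 2.** *Let $M$ be block-flat, $\Pi=MDP$ and $L=\log(2d/\delta)$. Let $Q$ be a uniformly random set of $q\ge\max\{d/\tau,L^2\}$ blocks, independent of $\Pi$. For every $A$, with probability at least $1-\delta$,*
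$$\mathrm{exc}(G_Q)\le C\cdot\frac{L+(d/\tau)^{1/6}L^{2/3}}{\sqrt q}.\tag{4}$$
*In particular, $S_Q$ is a $(1\pm\epsilon)$-embedding with probability at least $1-\delta$ if $q\ge C(d/\tau+L^2)/\epsilon^2$.*

For $\tau\le d$, the bound (2) is at most the order of (1). For $\tau\le d/L^2$, it removes both logarithmic factors. If $d/(\tau L^2)\to\infty$, the right side of (4) is $o(t)$. If also $\epsilon\to0$, then (3) shows that $q=(4+o(1))\,d/(\tau\epsilon^2)$ workers suffice.

The encoding can also be made faster. For contiguous blocks, $M=\hat H_K\otimes I_\tau$ is block-flat. It is applied to $A$ in $O(Nd\log K)$ operations, compared with $O(Nd\log N)$ in [1].

Theorem 2 samples distinct blocks, as a network does. The embedding theorem of [1] samples with replacement, which is covered as follows.

**Corollary 3.** *In Theorem 2, draw the $q$ blocks with replacement, and condition on no block being drawn more than $\mu$ times. The sketch is a $(1\pm\epsilon)$-embedding with probability at least $1-\delta$ if*
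$$q\ge C\mu\big(d/\tau+\log^2(2\mu d/\delta)\big)/\epsilon^2.$$

By a union bound, the conditioning event fails with probability at most $q(q/K)^\mu$. A constant $\mu$ is thus enough when $q\le K^{1-c}$ and $\delta\ge K^{-C}$.

## IV. Worst-Case Stragglers

We now give one event, depending only on the encoding, on which all straggler patterns are controlled.

**Theorem 4.** *Let $M$ be orthonormal with entries at most $1/\sqrt B$ in absolute value, and let $\Pi=P'MDP$. Put $\Lambda=\log(2N/\delta)$, and suppose that $\nu:=\sqrt{K\Lambda^5/B}\le1$. For every $A$, with probability at least $1-\delta$, all sets $Q$ with $r=|Q|\tau\ge d$ satisfy*
$$\mathrm{exc}(G_Q)\le C\big(\nu+\nu^{4/5}(d/r)^{1/10}\big).\tag{5}$$
*In particular, let $M=\hat H$ and $\tau\ge C\Lambda^5/\epsilon^2$. Then, with probability at least $1-\delta$, every set of at least $Cd/(\tau\epsilon^2)$ workers gives a $(1\pm\epsilon)$-embedding.*

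The right side of (5) is $o(t)$ whenever $\nu=o(t)$. In that case, the worst straggler pattern obeys the same leading-order bound as a random one. The number of workers may be as large as $N/\mathrm{polylog}(N)$.

With fewer workers, one may take $M=I_{N/B}\otimes\hat H_B$, with $B$ of order $K\Lambda^5/\epsilon^2$. The embedding conclusion is unchanged, and the encoding costs $O(Nd\log(K\Lambda/\epsilon))$ operations.

Applying the theorem to the column space of $[A\ \ b]$ gives
$$\|\hat g-g\|_2\le2\epsilon\,\|A\|_2\,\|Ax-b\|_2$$
for every $x$ and every sufficiently large $Q$. This holds over any number of iterations, even if the stragglers depend on $\Pi$ and on earlier iterates.

## V. Optimality of the Guarantees

At constant failure probability, every oblivious embedding needs $\Omega(\min\{N,d/\epsilon^2\})$ rows [19]. The first term of (2) therefore has the optimal order. A standard averaging argument shows that the Haar interval is optimal as well.

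**Proposition 5.** *Let $d/N\to\gamma_0$ and $r/N\to\rho_0$, with $0<\gamma_0<\rho_0<1-\gamma_0$. Let $\mathcal I$ be a closed interval that does not contain the limiting Haar interval. For any distributions of $(\Pi,Q)$ that do not depend on $A$, there are bases $U$ for which the spectrum of $G_Q$ lies in $\mathcal I$ with probability $o(1)$.*

The remaining logarithms cannot simply be dropped for these encodings.

**Proposition 6.** *Let $N,\tau,d$ be powers of two, and let $U=[e_1\ \cdots\ e_d]$.*

*(a) Let $\Pi=\hat HDP$, with contiguous blocks, $\tau=d$ and $K=2q$. If $d\ge C$ and $C\le q\le c\log^2d/\log\log d$, then a random $Q$ gives a singular $G_Q$ with probability greater than $1/d$.*

*(b) Let $\Pi=P'\hat HDP$ and $4\tau\le d$. With probability at least $(d/2N)^{2\tau}$, some set of $K/2$ workers gives a singular $G_Q$.*

By (a), at constant $\epsilon$ and $\delta=1/d$, the term $L^2$ in Theorem 2 is optimal up to a factor $\log L$. By (b), for $\delta=1/N$ and $d$ proportional to $N$, Theorem 4 requires blocks of at least logarithmic size.

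## VI. Concluding Remarks

We showed that permuting the equations before a single Hadamard transform repairs the block-SRHT and removes its multiplicative logarithms. A second permutation extends the guarantee to all straggler patterns. The encodings remain orthonormal, so the scheme still needs no decoding step. We make no claim here about their secrecy.

The exponent $5$ in Theorem 4 is probably not optimal, and determining the smallest admissible block size remains open.

## Appendix A. Proofs of Section III

*Proof of Proposition 1.* (a) Let the columns of $U$ be $e_j\otimes e_1\in\mathbb R^K\otimes\mathbb R^\tau$, for $j\le d$. The columns of $\hat HDU$ are $\pm\hat H_Ke_j\otimes\hat H_\tau e_1$. Within each block, all columns are multiples of $\hat H_\tau e_1$. Each block therefore has rank one, and $\mathrm{rank}(S_QU)\le q$.

(b) For every power of two $n\le N$, the factorization $\hat H_N=\hat H_{N/n}\otimes\hat H_n$ shows that
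$$\hat H_N(e_1+\dots+e_n)\ \text{ has exactly }N/n\text{ nonzero entries.}\tag{6}$$
For $U=[e_1\ \cdots\ e_d]$, the vector $e_1+\dots+e_d$ lies in $\mathrm{im}(DU)$. Its image under $P'\hat H$ meets at most $N/d$ blocks. Remove these blocks. ∎

For a random scalar or vector $f$, we write $\|f\|=(\mathbb E\|f\|_2^2)^{1/2}$. All probability spaces in this appendix are finite.

To prove Theorem 2, we first reduce it to a bound on vectors of low degree (Lemma 7). We expand these vectors in a suitable frame (Lemma 9), and show that the coefficients are nearly sparse (Lemma 10). Block sampling nearly preserves the norm of the sparse part (Lemma 11). An estimate on angles then gives the Haar interval (Lemma 8).

### A. From Low Degree to the Spectrum

The first lemma is the classical Chebyshev argument for Krylov spaces.

**Lemma 7.** *Let $X$ be a random positive semidefinite $d\times d$ matrix. Let $\kappa>0$, and let $m\ge L=\log(2d/\delta)$ be an integer. Suppose that*
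$$(s_--\kappa)\|f\|\le(\mathbb Ef^TXf)^{1/2}\le(s_++\kappa)\|f\|\tag{7}$$
*whenever $f=p(X)v$, with $v\in\mathbb R^d$ fixed and $p$ a polynomial of degree at most $m$. Then, with probability at least $1-\delta$,*
$$\mathrm{exc}(X)\le8\kappa+2\kappa^2+2tL^2/m^2.$$

*Proof.* Put $\kappa'=4\kappa+\kappa^2$. Let $x_0$ and $w$ be the midpoint and half-length of $[s_-^2-\kappa',s_+^2+\kappa']$, so that $w\le2t+\kappa'$. Let $\tilde X=(X-x_0I)/w$.

Fix $v$, and let $\mathsf C$ be the compression of multiplication by $\tilde X$ to the space $\{p(X)v:\deg p\le m\}$. This operator is symmetric. Since $s_\pm\le2$, (7) shows that its norm is at most one. By induction, $\mathsf C^jv=\tilde X^jv$ for $j\le m$.

The Chebyshev polynomial $T_m$ therefore satisfies $\|T_m(\tilde X)v\|=\|T_m(\mathsf C)v\|\le\|v\|_2$. Summing over an orthonormal basis gives $\mathbb E\operatorname{tr}T_m(\tilde X)^2\le d$. As $T_m(\cosh y)=\cosh(my)$, Markov's inequality yields
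$$\Pr\big[\|\tilde X\|_2>\cosh(L/m)\big]\le d/\cosh^2L\le4de^{-2L}\le\delta.$$
Outside this event, $\mathrm{exc}(X)\le\kappa'+w(\cosh(L/m)-1)\le\kappa'+wL^2/m^2$. ∎

**Lemma 8.** *Let $E$ be an orthogonal projection on a Euclidean space with norm $\|\cdot\|$, and let $\zeta,\omega\ge0$. Suppose that $a\perp x-a$, and that*
$$\|x-a\|\le(\sqrt{d/N}+\zeta)\|x\|,\tag{8}$$
$$\big|\|Ea\|-\sqrt\rho\,\|a\|\big|\le\omega\|a\|,\qquad\big|\|(I-E)a\|-\sqrt{1-\rho}\,\|a\|\big|\le\omega\|a\|.\tag{9}$$
*Then $(s_--\kappa)\|x\|\le\|Ex\|/\sqrt\rho\le(s_++\kappa)\|x\|$, for $\kappa=3(\zeta+\omega)/\sqrt\rho$.*

*Proof.* Assume $\|x\|=1$. Put $\theta_r=\arcsin\sqrt{r/N}$ and $\theta_d=\arcsin\sqrt{d/N}$. Then
$$\sqrt\rho\,s_-=\sin(\theta_r-\theta_d),\qquad\sqrt\rho\,s_+=\sin\big(\min\{\theta_r+\theta_d,\pi/2\}\big).$$
By convexity, a chord of $\arcsin$ whose left endpoint lies in $[0,1/\sqrt2]$ has slope at most $(\pi/4)/(1-1/\sqrt2)<3$. Since $d\le N/2$, (8) gives $\theta:=\arcsin\|x-a\|\le\theta_d+3\zeta$.

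For $y\ne0$, let $\vartheta(y)=\arcsin(\|Ey\|/\|y\|)$ be the angle between $y$ and $\ker E$. Suppose that $a\ne0$. By (9), the points of the unit circle with angles $\vartheta(a)$ and $\theta_r$ are within distance $\sqrt2\,\omega$. Thus $|\vartheta(a)-\theta_r|\le3\omega$. The angle between $x$ and $a$ is $\theta$, so the triangle inequality on the sphere gives
$$|\vartheta(x)-\theta_r|\le\theta+3\omega\le\theta_d+3(\zeta+\omega).$$
This also holds when $a=0$, since then $\theta=\pi/2$. The claim follows because the sine is increasing and $1$-Lipschitz on $[0,\pi/2]$. ∎

### B. Local Functions of a Permutation

Let $\mathcal G$ be the group of $n\times n$ permutation matrices, or that of signed permutation matrices, with the uniform measure. A function on $\mathcal G$ is *$J$-local* if it depends only on the rows indexed by $J\subseteq\mathbb N_n$. Let $\mathcal F_k$ be the span of the $J$-local functions with $|J|\le k$. The next lemma replaces the orthonormal product basis that is available for independent variables.

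**Lemma 9.** *There are finitely many functions $\psi_\alpha$, each $J_\alpha$-local for some $|J_\alpha|\le k$, such that for all $f\in\mathcal F_k$ and all scalars $z_\alpha$,*
$$f=\sum_\alpha\mathbb E[f\psi_\alpha]\,\psi_\alpha,\qquad\|f\|^2=\sum_\alpha\mathbb E[f\psi_\alpha]^2,\qquad\Big\|\sum_\alpha z_\alpha\psi_\alpha\Big\|^2\le\sum_\alpha z_\alpha^2.\tag{10}$$

*Proof.* Let $\mathcal G_J$ be the subgroup of matrices that agree with the identity on the rows in $J$. A function is $J$-local exactly when it is invariant under left translation by $\mathcal G_J$. The orthogonal projection $\mathsf P_J$ onto the $J$-local functions is the average of these translations.

The operator $\Gamma=\sum_{|J|\le k}\mathsf P_J$ is positive semidefinite with range $\mathcal F_k$. Conjugation by a left translation permutes its summands. Hence $\Gamma$ commutes with all left translations, and so with every $\mathsf P_J$. It follows that $\Gamma^{-1/2}$, defined on $\mathcal F_k$, maps $J$-local functions to $J$-local functions.

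For each $|J|\le k$, choose an orthonormal basis $(\phi_{J,j})_j$ of the $J$-local functions, and put $\psi_{(J,j)}=\Gamma^{-1/2}\phi_{J,j}$. Then $\sum_\alpha\psi_\alpha\otimes\psi_\alpha=\Gamma^{-1/2}\Gamma\Gamma^{-1/2}$ is the identity on $\mathcal F_k$, which gives the two equalities. The inequality holds because the adjoint of an isometry is a contraction. ∎

We apply (10) coordinatewise to vector-valued functions. For a function $g$ of a permutation $\sigma$, we write $g^{il}(\sigma)=g(\sigma\circ(i\ l))$, with $g^{ii}=g$. Any other arguments of $g$ are left unchanged.

Let $u_1,\dots,u_N$ be the rows of $U$. The rows of $Y=DPU$ are $y_i=\xi_iu_{\sigma(i)}$, with uniform signs $\xi_i$ and a uniform permutation $\sigma$. A $J$-local function of $DP$ is a function of $(\xi_i,\sigma(i))_{i\in J}$. We will use the facts
$$\|u_i\|_2\le1,\qquad\sum_i\|u_i\|_2^2=d,\qquad\Big\|\sum_ix_iu_i\Big\|_2\le\|x\|_2.\tag{11}$$

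**Lemma 10.** *Let $(\psi_\alpha)$ be given by Lemma 9 for the signed permutation $DP$. Every $\mathbb R^d$-valued function $f$ of $DP$ satisfies*
$$\sum_\alpha\sum_{i\notin J_\alpha}\mathbb E\big[\psi_\alpha\langle y_i,f\rangle\big]^2\le\big(\sqrt{d/N}+5\sqrt{k/N}\big)^2\|f\|^2.$$

*Proof.* Take scalars $z_{i\alpha}$ with $\sum z_{i\alpha}^2=1$, and $z_{i\alpha}=0$ for $i\in J_\alpha$. Put $g_i=\sum_\alpha z_{i\alpha}\psi_\alpha$, so that $\sum_i\|g_i\|^2\le1$. By duality, it suffices to show that
$$\Big\|\sum_ig_iy_i\Big\|\le\sqrt{d/N}+5\sqrt{k/N}.\tag{12}$$

*Step 1: averaging.* Define $\mathsf A_ig=\frac1N\sum_{l=1}^Ng^{il}$. If $i,l\notin J_\alpha$, then $\psi_\alpha^{il}=\psi_\alpha$. By (10),
$$\|g_i-g_i^{il}\|^2\le4\sum_{\alpha:\,l\in J_\alpha}z_{i\alpha}^2.$$
Averaging over $l$ and summing over $i$ gives $\sum_i\|g_i-\mathsf A_ig_i\|^2\le4k/N$. By (11), replacing each $g_i$ by $\mathsf A_ig_i$ changes the left side of (12) by at most $2\sqrt{k/N}$.

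*Step 2: expansion in the signs.* The function $g_i$ does not depend on $\xi_i$, and has degree at most $k$ in the signs. Thus
$$\xi_ig_i=\sum_{T\ni i,\ |T|\le k+1}g_{i,T}(\sigma)\prod_{j\in T}\xi_j,\qquad\sum_T\|g_{i,T}\|^2=\|g_i\|^2.$$
Since $\mathsf A_i$ acts only on $\sigma$, orthogonality of the sign monomials gives
$$\Big\|\sum_i(\mathsf A_ig_i)y_i\Big\|^2=\sum_T\sum_{i,j\in T}\mathbb E\big[\langle u_{\sigma(i)},u_{\sigma(j)}\rangle\,(\mathsf A_ig_{i,T})(\mathsf A_jg_{j,T})\big].\tag{13}$$

*Step 3: diagonal terms.* Let $g$ be a function of $\sigma$. Jensen's inequality and the substitution $\sigma\mapsto\sigma\circ(i\ l)$ give
$$\mathbb E\big[\|u_{\sigma(i)}\|_2^2(\mathsf A_ig)^2\big]\le\frac1N\sum_l\mathbb E\big[\|u_{\sigma(l)}\|_2^2\,g^2\big]=\frac dN\|g\|^2.$$

*Step 4: cross terms.* Let $i\ne j$, and let $g,h$ be functions of $\sigma$. Then
$$N^2\,\mathbb E\big[\langle u_{\sigma(i)},u_{\sigma(j)}\rangle(\mathsf A_ig)(\mathsf A_jh)\big]=\sum_{l,n}\mathbb E\big[\langle u_{\sigma(i)},u_{\sigma(j)}\rangle\,g^{il}h^{jn}\big].$$
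For at most $5N$ pairs $(l,n)$, the indices $i,j,l,n$ are not distinct. Each such term is at most $\|g\|\|h\|$ in absolute value.

For the other pairs, the two transpositions commute. The substitution $\sigma\mapsto\sigma\circ(i\ l)(j\ n)$ turns the term into $\mathbb E\langle h^{il}u_{\sigma(l)},\,g^{jn}u_{\sigma(n)}\rangle$. Adding the expressions of this form with $l=n\notin\{i,j\}$ changes the sum by at most $N\|g\|\|h\|$. The completed sum is
$$\mathbb E\Big\langle\sum_{l\ne i,j}h^{il}u_{\sigma(l)},\ \sum_{n\ne i,j}g^{jn}u_{\sigma(n)}\Big\rangle.$$
By (11) and Cauchy–Schwarz, its absolute value is at most $N\|g\|\|h\|$. Each cross term in (13) is therefore at most $\frac7N\|g_{i,T}\|\|g_{j,T}\|$.

Since $|T|\le k+1$, Steps 3 and 4 bound (13) by $(d+7k)/N$. Together with Step 1 and $2+\sqrt7<5$, this proves (12). ∎

### C. Sampling the Blocks

Put $E_\iota=M_{(\mathcal K_\iota)}^TM_{(\mathcal K_\iota)}$ and $E_Q=\sum_{\iota\in Q}E_\iota$. The $E_\iota$ are mutually orthogonal projections that sum to $I_N$. Moreover, $\rho=q/K$ and $G_Q=\rho^{-1}Y^TE_QY$.

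**Lemma 11.** *Let $M$ be block-flat, and let $Q$ be a uniform $q$-subset of $\mathbb N_K$. Let $a(Q)\in\mathbb R^N$ be supported on a fixed set of at most $k$ coordinates. Suppose that its entries are polynomials of degree at most $m$ in the indicators $\mathbf 1_{\iota\in Q}$. Then (9) holds with $E=E_Q$ and $\omega=2\sqrt{km/K}$.*

*Proof.* Write $Q=\{\eta(1),\dots,\eta(q)\}$, for a uniform permutation $\eta$ of $\mathbb N_K$. Since $\mathbf 1_{\iota\in Q}=\sum_{j\le q}\mathbf 1_{\eta(j)=\iota}$, the entries of $a$ lie in the space $\mathcal F_m$ of this permutation. Expand $a=\sum_\alpha a_\alpha\psi_\alpha$ by Lemma 9.

The transposition $(j\ l)$ changes only the terms for which $J_\alpha$ meets $\{j,l\}$. Each $J_\alpha$ meets at most $mK$ pairs, so (10) gives
$$\sum_{j<l}\|a-a^{jl}\|^2\le4mK\|a\|^2.\tag{14}$$

Compare the two arrays
$$\big(K^{-1/2}E_{\eta(j)}a\big)_{j\le q,\ l\le K}\qquad\text{and}\qquad\big(K^{-1/2}E_{\eta(j)}a^{jl}\big)_{j\le q,\ l\le K}.$$
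The first has squared norm $\|E_Qa\|^2$. After the substitution $\eta\mapsto\eta\circ(j\ l)$, the second has squared norm $\frac1K\sum_{j\le q}\sum_l\|E_{\eta(l)}a\|^2=\rho\|a\|^2$.

Block-flatness and Cauchy–Schwarz give $\|E_\iota v\|_2^2\le\frac kK\|v\|_2^2$ for every $k$-sparse $v$. Also, $a^{jl}=a$ when $j,l\le q$. By (14), the squared distance between the arrays is at most $\frac k{K^2}\cdot4mK\|a\|^2=\omega^2\|a\|^2$. This proves the first inequality in (9). The second follows in the same way, with $j$ ranging over $q<j\le K$. ∎

*Proof of Theorem 2.* Let $f=p(G_Q)v$ with $\deg p\le m$, and put $k=2m+1$. The entries of $G_Q$ are quadratic in the rows of $Y$, and linear in the indicators of $Q$. Hence the entries of $Yf$ have degree at most $m$ in the indicators. For fixed $Q$, they lie in the space $\mathcal F_k$ of $DP$.

With the functions $\psi_\alpha$ of Lemma 10, define $x_\alpha(Q)=\mathbb E_{D,P}[\psi_\alpha Yf]\in\mathbb R^N$. Let $a_\alpha(Q)$ agree with $x_\alpha(Q)$ on $J_\alpha$ and vanish elsewhere. We regard $x=(x_\alpha)$ and $a=(a_\alpha)$ as vectors in the space with squared norm $\sum_\alpha\mathbb E_Q\|x_\alpha\|_2^2$. Let $E$ act on this space by multiplying each component by $E_Q$. By (10),
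$$\|x\|=\|f\|,\qquad\|Ex\|^2=\|E_QYf\|^2=\rho\,\mathbb Ef^TG_Qf.$$

The vectors $a$ and $x-a$ have disjoint supports. Lemma 10, applied for each $Q$, gives (8) with $\zeta=5\sqrt{k/N}$. Lemma 11 applies to each $a_\alpha$. The triangle inequality in $\ell_2$ then gives (9) for $a$, with $\omega=2\sqrt{km/K}$. By Lemma 8, (7) holds with
$$\kappa=15\sqrt{k/r}+6\sqrt{km/q}\le63\,m/\sqrt q.$$

Choose $m=\lceil\max\{L,(d/\tau)^{1/6}L^{2/3}\}\rceil$. The assumption on $q$ gives $m\le2\sqrt q$, so $\kappa\le C$. Since $t=\sqrt{d/\tau}/\sqrt q$, we also have $tL^2/m^2\le(d/\tau)^{1/6}L^{2/3}/\sqrt q$. Lemma 7 now gives (4). The last assertion follows from (3) and $(d/\tau)^{1/6}L^{2/3}\le\sqrt{d/\tau}+L$. ∎

*Proof of Corollary 3.* For $l\le\mu$, let $Q_l$ be the set of blocks drawn at least $l$ times, and let $q_l=|Q_l|$. Then $\sum_lq_l=q$. The sketched Gram matrix is $G=\frac1q\sum_lq_lG_{Q_l}$, where empty sets are omitted. Conditionally on the sizes $q_l$, each $Q_l$ is uniform.

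Put $\Delta=\lceil d/\tau+\log^2(2\mu d/\delta)\rceil$. We claim that, for each $l$, with probability at least $1-\delta/\mu$,
$$q_l\|G_{Q_l}-I\|_2\le C\big(\sqrt{q_l\Delta}+\Delta\big).$$
If $q_l\ge\Delta$, this follows from Theorem 2 and (3). If $q_l<\Delta\le K$, enlarge $Q_l$ to a uniform set $Q'$ of size $\Delta$. Theorem 2 then gives $0\preceq q_lG_{Q_l}\preceq\Delta G_{Q'}\preceq C\Delta I$. If $\Delta>K$, use $0\preceq q_lG_{Q_l}\preceq KI$.

A union bound and Cauchy–Schwarz give $\|G-I\|_2\le C(\sqrt{\mu\Delta/q}+\mu\Delta/q)$. ∎

## Appendix B. Proofs of Section IV

We first recall three results. For a bounded set $\mathcal W\ni0$ in a normed space, let $\mathcal N(\mathcal W,y)$ be its covering number at radius $y$. For $p\ge1$, put
$$R_p(\mathcal W)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal W,y)}\,dy+\sqrt p\cdot\mathrm{diam}(\mathcal W).$$

**Hoeffding's comparison** ([20, Theorem 4], [21]). The expectation of a convex function of a sum of vectors sampled without replacement is at most the corresponding expectation with replacement.

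**Dudley's inequality** ([22, Theorem 8.1.6], integrated). Suppose that $X_0=0$, and that the subgaussian norm of $X_w-X_{w'}$ is at most $\lambda$ times the distance from $w$ to $w'$. Then $\|\sup_{w\in\mathcal W}|X_w|\|_{L^p}\le C\lambda R_p(\mathcal W)$.

**Suprema of chaos processes** ([17, Theorem 3.1], with $\gamma_2$ bounded by the entropy integral). Let $\mathcal A\ni0$ be a set of matrices with Frobenius norms at most $F$, and let $\xi$ be a vector of independent uniform signs. With probability at least $1-2e^{-p}$,
$$\sup_{W\in\mathcal A}\|W\xi\|_2\le F+CR_p(\mathcal A),\tag{15}$$
where $R_p$ is taken in the spectral norm.

The next lemma follows the chaining arguments of [16], [17]. We need the coefficient of $\sqrt{d/N}$ to be exactly one.

**Lemma 12.** *In the setting of Theorem 4, let $V=MDPU$. With probability at least $1-\delta/2$, for all integers $k\ge1$,*
$$\max_{|T|\le k}\|V_{(T)}\|_2\le\sqrt{d/N}+C\Lambda^2\sqrt{k/B}.\tag{16}$$

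*Proof.* It suffices to consider $k\le N$. Fix $k$, and put $h=\sqrt{k/B}$ and $p=\log(6N/\delta)$. Equip
$$\mathcal W=\{M^Tz:\ \|z\|_2\le1,\ z\text{ is }k\text{-sparse}\}$$
with the $\ell_\infty$ norm. The left side of (16) equals $\sup_{w\in\mathcal W}\|Y^Tw\|_2$.

*Step 1: entropy.* The set $\mathcal W$ lies in the convex hull of the $2N$ vectors $\pm\sqrt kM^Te_j$, whose $\ell_\infty$ norms are at most $h$. Let $0<y\le1$. By random sampling and Hoeffding's inequality, each point of this hull is within $yh/2$ of an average of $\lceil C\log(2N)/y^2\rceil$ of these vectors. Counting the averages, or else comparing volumes, gives
$$\log\mathcal N(\mathcal W,yh)\le\min\{C\log^2(2N)/y^2,\ N\log(3/y)\}.$$
Use the second bound for $y\le1/N$ and the first otherwise. This gives $R:=R_p(\mathcal W)\le C\Lambda^2h$.

*Step 2: the permutation.* For $\ell\in\mathbb R^N$, let $\Phi(\ell)=\sup_{w\in\mathcal W}\sum_i\ell_iw_i^2$, and put $Z=\Phi\big((\|u_{\sigma(i)}\|_2^2)_i\big)$. The function $(\Phi-d/N)_+^p$ is convex. By (11), the vector $(\|u_i\|_2^2)_i$ is a convex combination of indicator vectors of $d$-sets. Convexity and Hoeffding's comparison give
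$$\|(Z-d/N)_+\|_{L^p}\le\|(Z'-d/N)_+\|_{L^p}=:\Theta,\qquad Z'=\sup_{w\in\mathcal W}\sum_{j=1}^dw_{i_j}^2,$$
where $i_1,\dots,i_d$ are independent and uniform in $\mathbb N_N$.

For each $w\in\mathcal W$, we have $\mathbb E\sum_jw_{i_j}^2\le d/N$. By symmetrization, with fresh signs $\xi_j'$,
$$\Theta\le2\,\Big\|\sup_{w\in\mathcal W}\Big|\sum_j\xi_j'w_{i_j}^2\Big|\Big\|_{L^p}.$$
Given the indices, this process has increments of subgaussian norm at most $C\sqrt{Z'}\,\|w-w'\|_\infty$. Dudley's inequality gives
$$\Theta\le CR\,\|Z'\|_{L^p}^{1/2}\le CR\sqrt{d/N+\Theta}.$$
Hence $\Theta\le C(R\sqrt{d/N}+R^2)$. By Markov's inequality, $\sqrt Z\le\sqrt{d/N}+CR$ with probability at least $1-e^{-p}$.

*Step 3: the signs.* Condition on $P$. We have $Y^Tw=W_w\xi$, for $W_w=(PU)^T\mathrm{diag}(w)$. These matrices satisfy $\|W_w\|_F^2\le Z$ and $\|W_w-W_{w'}\|_2\le\|w-w'\|_\infty$. By (15), $\sup_w\|Y^Tw\|_2\le\sqrt Z+CR$ with probability at least $1-2e^{-p}$.

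The total failure probability over $k\le N$ is at most $3Ne^{-p}=\delta/2$. ∎

*Proof of Theorem 4.* Condition on a matrix $V$ satisfying (16). Fix a set $Q$ with $d\le r<N$; for $r=N$, we have $G_Q=I$ and $\mathrm{exc}(G_Q)=0$. Because of $P'$, the workers in $Q$ hold a uniformly random set of $r$ rows of $V$.

We first select the rows independently. Let $\beta_1,\dots,\beta_N$ be independent Bernoulli variables with mean $\rho$. Put $E=\mathrm{diag}(\beta)$ and $X=\rho^{-1}V^TEV$. The functions
$$\chi_T=\prod_{i\in T}\frac{\beta_i-\rho}{\sqrt{\rho(1-\rho)}}$$
are orthonormal. Every $f=p(X)v$ with $\deg p\le m$ has an expansion $f=\sum_{|T|\le m}\chi_Tf_T$, with $f_T\in\mathbb R^d$.

Let $x=Vf$, so that $\|x\|=\|f\|$ and $\|Ex\|^2=\rho\,\mathbb Ef^TXf$. Let $a=\sum_T\chi_Ta_T$, where $a_T$ is $Vf_T$ with its coordinates in $T$ set to zero. Then $a\perp x-a$, and
$$\|x-a\|^2=\sum_T\|V_{(T)}f_T\|_2^2.$$
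By (16), the bound (8) holds with $\zeta=C\Lambda^2\sqrt{m/B}$. The $i$th coordinate of $a$ does not depend on $\beta_i$, so (9) holds with $\omega=0$. Lemma 8 gives (7) with
$$\kappa=C\Lambda^2\sqrt{mK/(Bq)}.$$

We apply Lemma 7 with failure probability $\delta_q=\delta(2K)^{-q}/(2N+2)$. Here $L_q=\log(2d/\delta_q)\le Cq\Lambda$. Choose $m=\lceil\lambda L_q\rceil$, where $\lambda=\max\{1,(t/\nu)^{2/5}\}$. Then
$$\kappa\le C\sqrt\lambda\,\nu\le C(\nu+\nu^{4/5}t^{1/5})\le C,\qquad tL_q^2/m^2\le t/\lambda^2\le\nu^{4/5}t^{1/5}.$$
Thus $X$ satisfies the bound in (5), except with probability $\delta_q$.

The binomial variable $\sum_i\beta_i$ has mode $r$, so it equals $r$ with probability at least $1/(N+1)$. Conditionally on this event, $X$ has the law of $G_Q$. Hence (5) fails for the fixed set $Q$ with probability at most $\frac\delta2(2K)^{-q}$.

There are at most $K^q$ sets of size $q$, so the union bound over all $Q$ is at most $\delta/2$. Adding the failure probability of Lemma 12 proves (5).

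For $M=\hat H$, we have $B=N$ and $\nu=\sqrt{\Lambda^5/\tau}$. The last assertion follows from (3) and $\nu^{4/5}t^{1/5}\le\nu+t$. ∎

## Appendix C. Proofs of Section V

*Proof of Proposition 5.* Draw $U$ uniformly among the $N\times d$ matrices with orthonormal columns. Conditionally on $(\Pi,Q)$, the matrix $\Pi U$ is again uniform. By Wachter's theorem [18], the empirical spectral distribution of $G_Q$ converges in probability to a law whose support is the limiting Haar interval.

The complement of $\mathcal I$ is open and has positive mass under this law. It therefore contains an eigenvalue with probability $1-o(1)$. For each $N$, some fixed $U$ attains at least this average probability. ∎

*Proof of Proposition 6.* The space $\mathrm{im}(DPU)$ is spanned by a uniformly random set of $d$ coordinate vectors. It contains a fixed vector with $n\le d/2$ nonzero entries with probability
$$\prod_{i=0}^{n-1}\frac{d-i}{N-i}\ge\Big(\frac d{2N}\Big)^n.\tag{17}$$

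(a) Choose a power of two $n$ with $\sqrt{q/\log q}\le n<2\sqrt{q/\log q}$. The hypotheses ensure that $4\le n\le\min\{K,d/2\}$. Let $x=(e_1+\dots+e_n)\otimes e_1\in\mathbb R^K\otimes\mathbb R^\tau$. By (17), $x\in\mathrm{im}(DPU)$ with probability at least $(4q)^{-n}$.

By (6) applied to $\hat H_K$, the vector $\hat Hx$ is supported on $K/n$ blocks. Independently of $P$, the set $Q$ avoids these blocks with probability
$$\prod_{i=0}^{q-1}\Big(1-\frac{K/n}{K-i}\Big)\ge(1-2/n)^q\ge e^{-4q/n}.$$
Thus $G_Q$ is singular with probability at least $\exp(-C\sqrt{q\log q})$. This exceeds $1/d$ when $c$ is small enough.

(b) Take $n=2\tau$ and $x=e_1+\dots+e_n$. By (17), $x\in\mathrm{im}(DPU)$ with probability at least $(d/2N)^{2\tau}$. By (6), the vector $P'\hat Hx$ has $K/2$ nonzero entries. It therefore vanishes on some set $Q$ of $K/2$ blocks, and $G_Q$ is singular. ∎
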